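# A Detection Threshold for Clinical Data: how often a test must be repeated to separate different patients from different care

Claude

*Autonomous unpublished manuscript*

Shahin and colleagues [1] show that health records cannot in general establish *biological invariance*, the hypothesis that patients in the same physiological state face the same risk at every site. For binary physiology, two noisy tests restore identification if ordering depends only on physiology and site. Clinicians, however, also read one result before ordering the next. This paper asks whether there is a critical repeat rate above which no ordering behavior, however well informed, can make different care look like different patients.

There is one. Suppose the records fit a $K$-state model in which a binary test has positivity rates at least $\delta$ apart and ordering depends only weakly on the state. If the repeat rate in that model exceeds $1-2\delta$, then all explanations with at most $K$ states agree about invariance, whatever ordering rules they use. The constant is exact and does not depend on $K$.

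The paper gives notation and definitions (Section 1), a review of related work (Section 2), complete statements and proofs (Sections 3 and 4), a worked example (Section 5), and a discussion (Section 6).

## 1 Notation, repeat testing, and definitions

A patient at site $E$, one of finitely many, has a latent state $Z^\star$ that is constant during the measurement window. A test with $d\ge2$ possible results is performed once and then repeated at the clinician's discretion. A *history* $h=(v_1,\dots,v_t)$ is a finite sequence of results, and $hv$ is $h$ followed by $v$. Inequalities between vectors are coordinatewise.

Table 1: Parameters and their interpretation.

| Symbol | Interpretation | May vary by site? |
|---|---|---|
| $f_k(v)$ | Assay law: probability of result $v$ in state $k$ | No |
| $q_{k,e}$ | Case mix: probability of state $k$ at site $e$ | Yes |
| $\mu_{k,e}$ | Risk: probability of the binary outcome $Y=1$ | Yes |
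| $\pi_{k,e}(h)$ | Ordering rule: probability of another test after a nonempty history $h$ | Yes |

### 1.1 Model class

**Definition 1 (model class).** The class $\mathcal M_J$ consists of models with at most $J$ states and arbitrary parameters as in Table 1. In state $k$ at site $e$, each test is a fresh draw from $f_k$, and testing continues after $h$ with probability $\pi_{k,e}(h)$. The outcome is independent of the record given $(Z^\star,E)$. We observe $E$, $Y$, and the record $(V_1,\dots,V_N)$.

**Definition 2 (invariance and identification).** A model is *invariant* if each state has the same risk at all sites where it occurs. We write $M'\sim M$ if the two models give the same law of record and outcome at every site. Invariance is *identified at* a $K$-state model $M$ if every $M'\in\mathcal M_K$ with $M'\sim M$ is invariant exactly when $M$ is.

Some bound on the number of states is unavoidable [1, Proposition 1 and SI Remark 1].

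### 1.2 Flows and tables

We suppress the site when it is fixed. The *table* of state $k$ is the probability vector $x_k:=f_k\otimes(1-\mu_k,\mu_k)\in\mathbb R^{2d}$. Let $w_k(h)$ be the probability of being in state $k$, producing $h$, and being tested again. Then

$$w_k(\varnothing)=q_k,\qquad 0\le w_k(hv)\le f_k(v)\,w_k(h).\tag{1}$$

Call any array satisfying Eq. (1) a *flow*. Every flow comes from an ordering rule: take $\pi_k(hv)=w_k(hv)/(f_k(v)w_k(h))$ wherever the denominator is positive. Put

$$T(h):=\sum_k w_k(h)\,x_k.\tag{2}$$

The $(v,y)$ entry of $T(h)$ is the probability that the record begins with $hv$ and that $Y=y$. These probabilities determine the observed law. Hence $M'\sim M$ if and only if

$$\Delta(M,M'):=\sup_{h,e}\|T_e(h)-T'_e(h)\|_1=0.$$

### 1.3 Reference models

**Definition 3 (reference model).** A *reference model* has $K\ge2$ states with distinct, strictly positive assay laws, all $q_{k,e}>0$, and all $\mu_{k,e}\in(0,1)$. Its *repeat rate* $\rho:=\inf_{k,e,h}\pi_{k,e}(h)$ is positive, and

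$$\sup_h\frac{\pi_{j,e}(h)}{\pi_{k,e}(h)}<\exp D_{\mathrm{KL}}(f_k\,\|\,f_j)\qquad\text{for all }e\text{ and }j\ne k.\tag{3}$$

Its *separation* is $\delta:=\min_{j\ne k}\tfrac12\|f_j-f_k\|_1$.

Condition (3) holds automatically when ordering depends only on the site and the earlier results. Proposition 2 shows that its strict inequality cannot be relaxed. If every repeat probability equals $\rho$, the mean record length is $1/(1-\rho)$.

Definition 3 constrains only one model that fits the data. The competing models are arbitrary, and the true process may be any one of them. No assumption is therefore made about how clinicians actually decide.

## 2 Review of related work

### 2.1 Latent classes and proxies

Hui and Walter identified two latent states from two tests in two populations [2], the result used in [1, Proposition 5]. Teicher showed that $2K-1$ trials identify a mixture of $K$ binomials [3], and Allman, Matias, and Rhodes treated general conditionally independent measurements [4]. These arguments do not apply here, because selection on both state and results changes the law of the results within a state. Miao, Geng, and Tchetgen Tchetgen test a causal null using a proxy with at least as many categories as the latent variable [5]. Here the test may be binary and $K$ is arbitrary.

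### 2.2 Dropout and feedback

Stopping on observed results is ignorable in Rubin's sense [6]. Stopping on a latent trait is the subject of shared-parameter models [7].

The closest work allowing both kinds of dependence is by Bonhomme, Dano, and Graham [8, 9], who study panels in which covariates respond to a latent type and to past outcomes. For binary choice they prove that point identification typically fails at every finite panel length. Following Honoré and Tamer [10], they describe the identified set by a linear program that grows with that length, and they observe numerically that the set shrinks [8]. Equations (1) and (2) are the analogous linear description for stopping, and Proposition 1 is the analogue of their negative result. Our use of histories that nearly isolate one state is a form of identification at infinity [11].

### 2.3 Selective detection in Bell experiments

Shahin and colleagues compare their results with Bell's theorem [1, SI S6.5]. In that setting, Pearle showed that discarding observations lets hidden variables counterfeit correlations they could not otherwise produce [12]. The counterfeit fails above a critical detection efficiency [13, 14]. This suggested our question, and the sufficiency construction in Theorem 1 is a sequential version of the same discarding idea. The sum-of-maxima bound in Theorem 3 has the form of Pearl's instrumental inequality [15].

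### 2.4 The gap

To our knowledge, earlier work does not determine what records of unbounded length identify about a finite mixture when stopping may depend on both state and results. We provide (i) a finite description of the exact identified set for assay laws and risks; (ii) the exact worst-case critical rate for binary tests; (iii) the critical mean record length for general tests to within one test, with a stability bound; and (iv) proofs that unbounded records and condition (3) cannot be dispensed with.

## 3 The identified set: full statements and proofs

A competing model might use several states to imitate one reference state, changing their proportions from one history to the next. The first result shows that some of those states can always be eliminated.

**Lemma 1 (long runs remove fragile states).**

*Fix a reference model $M$, a site, and a state $k$. Let $s$ be a strictly positive vector with $s(v)\le f_k(v)\pi_k(hv)$ for all $h,v$. For every $J$ and $\lambda\in(0,1)$ there are $C,\beta>0$ such that, for every $M'\in\mathcal M_J$, the $\ell_1$ distance from $x_k$ to the convex cone generated by*

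$$\{x'_j:\ q'_j>0,\ \ f'_j(v)>\lambda s(v)\text{ for all }v\}$$

*is at most $C\,\Delta(M,M')^\beta$. The empty set generates the cone $\{0\}$.*

*Proof.* Write $\Delta=\Delta(M,M')$ and $\sigma=\min_v s(v)\in(0,1)$.

*Step 1 (isolating the state).* Choose an infinite sequence of results whose empirical frequencies converge to $f_k$, and let $h_t$ be its prefix of length $t$. By Eq. (3), $\limsup_t t^{-1}\log(w_i(h_t)/w_k(h_t))<0$ for each $i\ne k$. So there are $C_0$ and $\gamma\in(0,1)$ such that, for all $t$,

$$\sum_{i\ne k}w_i(h_t)\le C_0\gamma^t\,w_k(h_t).$$

For any further sequence of results $g$, we have $w_i(h_tg)\le w_i(h_t)$ and $w_k(h_tg)\ge\sigma^{|g|}w_k(h_t)\ge q_k\sigma^{t+|g|}$. Put $c_j(g):=w'_j(h_tg)/w_k(h_tg)$. Equations (2) and (1) give, respectively,

$$\Big\|\sum_jc_j(g)x'_j-x_k\Big\|_1\le\sigma^{-|g|}\big(C_0\gamma^t+\Delta\sigma^{-t}/q_k\big),\tag{4}$$

$$c_j(gv)\le c_j(g)\,f'_j(v)/s(v).\tag{5}$$

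States with $q'_j=0$ have $c_j=0$ throughout.

*Step 2 (runs of decreasing length).* Call $j$ *fragile* if $f'_j(v)\le\lambda s(v)$ for some $v$. List the fragile states as $j_1,\dots,j_m$, with such results $u_1,\dots,u_m$. Fix an integer $A\ge2$ with $\sigma^{-1/(A-1)}\le\lambda^{-1/2}$.

For an integer $\ell\ge0$, let $g$ be a run of $u_1$, then a run of $u_2$, and so on, where run $i$ has length $\ell_i=A^{J-i}\ell$. Then $|g|\le A^J\ell$, and the runs after run $i$ have total length at most $\ell_i/(A-1)$.

Let $\xi:=\sigma^{-A^J\ell}(C_0\gamma^t+\Delta\sigma^{-t}/q_k)$, and suppose that $\xi\le1$. Every table has total mass one, so Eq. (4) gives $\sum_jc_j\le2$ at every prefix of $g$. In particular, $c_{j_i}\le2$ when run $i$ begins. By Eq. (5), each step of that run multiplies $c_{j_i}$ by at most $\lambda$, and each later step multiplies it by at most $1/\sigma$. Therefore

$$c_{j_i}(g)\le2\lambda^{\ell_i}\sigma^{-\ell_i/(A-1)}\le2\lambda^{\ell/2}.$$

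Deleting the fragile terms from Eq. (4) bounds the required distance by $2J\lambda^{\ell/2}+\xi$. This bound also holds when $\xi>1$, because the distance never exceeds $\|x_k\|_1=1$.

*Step 3 (choosing the lengths).* Take $t=B\ell$, where the integer $B\ge1$ satisfies $\sigma^{-A^J}\gamma^B\le\lambda^{1/2}$. With $R:=\sigma^{-A^J-B}>1$, the distance is at most

$$(2J+C_0)\lambda^{\ell/2}+\Delta R^\ell/q_k,$$

and none of the constants depends on $M'$. If $\Delta=0$, let $\ell\to\infty$. If $0<\Delta\le1$, take $\ell=\lfloor\log(1/\Delta)/(2\log R)\rfloor$. If $\Delta>1$, any $C\ge1$ suffices. □

**Theorem 1 (equivalent models are local mixtures).**

*Let $M$ be a reference model with repeat rate $\rho$.*

*(i) If $M'\sim M$ has finitely many states, then for every $k$ and $e$,*

$$x_{k,e}\in\operatorname{conv}\{x'_{j,e}:\ q'_{j,e}>0,\ f'_j\ge\rho f_k\}.\tag{6}$$

*(ii) Suppose that ordering in $M$ uses the history only through its last result, so that $\pi_{k,e}(hv)=r_{k,e}(v)$. A finite list $(f'_j,\mu'_{j,e})$ gives the assay laws and risks of some $M'\sim M$ if and only if, for every $k$ and $e$,*

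$$x_{k,e}\in\operatorname{conv}\{x'_{j,e}:\ f'_j(v)\ge r_{k,e}(v)f_k(v)\text{ for all }v\}.\tag{7}$$

*Proof.* For necessity, apply Lemma 1 with $s=\rho f_k$ in part (i) and with $s(v)=r_{k,e}(v)f_k(v)$ in part (ii). Since $M'$ has finitely many states, we can choose $\lambda$ so close to 1 that $f'_j>\lambda s$ implies $f'_j\ge s$. A finitely generated cone is closed, so $\Delta=0$ places $x_{k,e}$ in the cone. Comparing total masses shows that the coefficients sum to one.

For sufficiency, fix a site and write $x_k=\sum_jc_{kj}x'_j$ as in Eq. (7). Define $w'_j(h):=\sum_kc_{kj}w_k(h)$. Then $\sum_jw'_j(\varnothing)=1$ and

$$w'_j(hv)=\sum_kc_{kj}\,r_k(v)f_k(v)\,w_k(h)\le f'_j(v)\,w'_j(h).$$

Thus $w'$ is a flow, and $T'(h)=\sum_kw_k(h)\sum_jc_{kj}x'_j=T(h)$. □

**Interpretation.** The competing rule has a free parameter for every state, site, and history. Part (ii) reduces this infinite problem to one convex-hull check for each state and site. With a constant repeat rate, state $k$ is imitated by states with assay laws of the form $\rho f_k+(1-\rho)g$, where $g$ is a probability vector. This neighborhood contracts to $f_k$ as $\rho$ increases. Identification sets in when the neighborhoods are too small for a limited stock of states to be shared among them.

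## 4 Critical repeat rates: proofs and additional results

**Theorem 2 (the critical rate for a binary test is $1-2\delta$).**

*Let $d=2$.*

*(i) Invariance is identified at every reference model with $\rho>1-2\delta$.*

*(ii) For every $\delta\in(0,\frac12)$ and $\rho\in(0,1-2\delta]$, there is a non-invariant three-state reference model with separation $\delta$ and constant repeat probability $\rho$ that is equivalent to an invariant three-state model. The site difference in risk can be arbitrarily close to 1.*

*Proof.* (i) Write $\theta_k=f_k(1)$, ordered increasingly, and $\varepsilon=1-\rho<2\delta$. Let $M'\in\mathcal M_K$ be equivalent to $M$. The condition $f'_j\ge\rho f_k$ reads

$$\theta'_j\in I_k:=[\theta_k-\varepsilon\theta_k,\ \theta_k+\varepsilon(1-\theta_k)].$$

*Step 1 (matching the states).* Let $m$ be the number of states with $\theta_k\le\frac12$. Let $A_k$ be $[\theta_k-\varepsilon\theta_k,\theta_k]$ for $k\le m$ and $[\theta_k,\theta_k+\varepsilon(1-\theta_k)]$ for $k>m$. Each $A_k$ has length at most $\varepsilon/2<\delta$, so these $K$ intervals are disjoint.

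The mixture in Eq. (6) has mean positivity rate $\theta_k$. It therefore uses a state at or below $\theta_k$ and a state at or above it. So, at every site, each $A_k$ contains the rate of a state of $M'$ that occurs there. It follows that $M'$ has exactly $K$ states, all occurring at all sites. Label them so that $\theta'_k\in A_k$. Then $\theta_{k-1}<\theta'_k<\theta_{k+1}$ whenever these neighbors exist.

*Step 2 (each mixture has at most three terms).* Fix $k\le m$; the case $k>m$ is the mirror image. If $j<k$, then $\theta'_j\le\theta_k-\delta$. If $j\ge k+3$, then $\theta'_j>\theta_{k+2}\ge\theta_k+2\delta$. Neither lies in $I_k$, so the mixture uses only the states $k$, $k+1$, and $k+2$. When $k=m$, the last of these is also excluded, since $\theta'_{m+2}\ge\theta_{m+2}\ge\theta_m+2\delta$.

*Step 3 (solving for the risks).* Put $a_0=\theta_k-\theta'_k\ge0$ and $a_i=\theta'_{k+i}-\theta_k>0$ for $i=1,2$. These numbers do not depend on the site. At a given site let $c_0,c_1,c_2$ be the mixture weights, omitting terms for states that do not exist. Equality of tables gives

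$$c_0a_0=c_1a_1+c_2a_2,\qquad c_0a_0\mu'_k=c_1a_1\mu'_{k+1}+c_2a_2\mu'_{k+2},\qquad \mu_k=\sum_ic_i\mu'_{k+i}.$$

If $a_0=0$, then $c_0=1$ and $\mu'_k=\mu_k$. If $a_0>0$ and state $k+2$ is excluded or does not exist, then $\mu'_k=\mu'_{k+1}=\mu_k$. In the remaining case, set $z:=c_2a_2/(c_0a_0)\in[0,1]$. Solving gives

$$\mu'_k=\mu'_{k+1}+z\,(\mu'_{k+2}-\mu'_{k+1}),\qquad \mu_k=\mu'_{k+1}+\varphi(z)\,(\mu'_{k+2}-\mu'_{k+1}),$$

where

$$\varphi(z)=\frac{z(1+a_0/a_2)}{(1-z)(1+a_0/a_1)+z(1+a_0/a_2)}.$$

The function $\varphi$ is strictly increasing and is the same at every site. Consequently, if $\mu'_{k+1}$ and $\mu'_{k+2}$ are constant across sites, then $\mu'_k$ is constant across sites if and only if $\mu_k$ is.

*Step 4 (conclusion).* If $M'$ is invariant, Step 3 and its mirror image show that $M$ is invariant. Conversely, let $M$ be invariant. Steps 2 and 3 give $\mu'_{k,e}=\mu_{k,e}$ for those $k\in\{m,m+1\}$ that exist. Induction downward from $m$ and upward from $m+1$ then shows that every risk in $M'$ is constant across sites.

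(ii) Take two sites and positivity rates $\frac12-\delta,\frac12,\frac12+\delta$. Give both outer states risk $\nu$, and give the middle state risks $\nu_0<\nu_1<\nu$ at sites 0 and 1. Consider the invariant list with the same assay laws and risks $(\nu,\nu_0,\nu)$.

In Eq. (7), every state represents itself except the middle state at site 1. The average of the two outer tables is $(\frac12,\frac12)\otimes(1-\nu,\nu)$. Mixing it with the middle table of risk $\nu_0$ produces the middle table of risk $\nu_1$. All three assay laws are admissible, because $\frac12-\delta\ge\rho/2$. Theorem 1(ii) applies, and $\nu_1-\nu_0$ can be taken arbitrarily close to 1. □

Tests with more possible results leave more room for imitation, and the worst-case threshold moves.

**Theorem 3 (general tests, with stability).**

*(i) Let $M$ be a reference model with $\rho>1/(1+\delta)$. There are $C,\beta,\Delta_0>0$ such that every $M'\in\mathcal M_K$ with $\Delta(M,M')\le\Delta_0$ has exactly $K$ states, all occurring at all sites, and, after relabeling,*

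$$\|f'_k-f_k\|_1+|\mu'_{k,e}-\mu_{k,e}|\le C\,\Delta(M,M')^\beta\qquad\text{for all }k,e.\tag{8}$$

*In particular, the assay laws, the risks, and invariance are identified.*

*(ii) Let $\delta_0>0$ and $0<\rho<1-\delta_0$. For some $d$, there is a non-invariant reference model with separation greater than $\delta_0$ and constant repeat probability $\rho$ that is equivalent to an invariant model with fewer states. One state has a site difference in risk arbitrarily close to 1. The equivalence survives all small changes of assay laws and risks that leave the other states invariant.*

*Proof.* (i) Choose $\lambda<1$ with $\lambda\rho(1+\delta)>1$. No probability vector dominates both $\lambda\rho f_k$ and $\lambda\rho f_l$ for $k\ne l$, because

$$\lambda\rho\sum_v\max\{f_k(v),f_l(v)\}\ge\lambda\rho(1+\delta)>1.\tag{9}$$

Apply Lemma 1 with $s=\rho f_k$ and $J=K$ to every state and site. For $\Delta\le1$ we may use a common bound $\xi=C_1\Delta^\beta$.

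When $\xi<1$, none of the cones is $\{0\}$. So for each $k$ and $e$, some state occurring at $e$ has $f'_j>\lambda\rho f_k$. By Eq. (9) and the bound on the number of states, exactly one state of $M'$ satisfies this inequality for each $k$. Label it $k$. At each site, $\|x_k-cx'_k\|_1\le\xi$ for some $c\ge0$. Comparing masses gives $|1-c|\le\xi$, hence $\|x_k-x'_k\|_1\le2\xi$. Taking marginals gives Eq. (8).

(ii) Choose $\rho'\in(\rho,1-\delta_0)$ and a prime $p$ with $(1-\rho')(1-1/p)>\delta_0$. Let the results be the $d=p^2+p+1$ points of the projective plane of order $p$, and let $u$ be uniform on them. Take $2d+1$ states with assay laws $\rho'u+(1-\rho')g$, where $g$ is one of the following:

- a point mass, with risk $\eta\in(0,\frac12)$;
- the uniform law on a line, with risk $1-\eta$;
- $u$ itself, the *central* state, with arbitrary site-specific risks in $(\eta,1-\eta)$.

Lines have $p+1$ points and meet in one point, and $(p+1)/d<1/p$. So distinct choices of $g$ satisfy $\sum_v\min\{g(v),g'(v)\}\le1/p$, and the separation exceeds $\delta_0$.

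The incidence matrix $B$ of the plane is nonsingular, since $BB^{\mathsf T}=pI+\mathbf 1\mathbf 1^{\mathsf T}$. In each of the first two families the assay laws average to $u$. Their span therefore contains the corresponding laws $g$, so they form a basis of $\mathbb R^d$. Hence the $2d$ noncentral tables form a basis of $\mathbb R^{2d}$.

The central table is a strict convex combination of the two family averages, so all its coordinates in this basis are positive. Every noncentral assay law also strictly exceeds $\rho$ times the central law. Both properties survive small perturbations, and the coordinates always sum to one. By Theorem 1(ii), the noncentral states alone generate an equivalent model, which is invariant. □

For constant repeat probabilities, Theorem 3 places the worst-case critical mean record length between $1/\delta$ and $1/\delta+1$. For binary tests it is exactly $1/(2\delta)$.

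**Remark 1 (estimation).** The events whose probabilities form $T(h)$ are pairwise nested or disjoint, so their Vapnik–Chervonenkis dimension is at most two. With $n$ independent patients per site, the empirical tables are therefore uniformly accurate to $O_P(n^{-1/2})$ [16]. Under Theorem 3(i), a fit in $\mathcal M_K$ that minimizes the empirical discrepancy to within $n^{-1/2}$ estimates every risk with error $O_P(n^{-\beta/2})$.

### 4.1 Finite windows and strongly selective ordering

The next two results rest on a different mechanism. If enough other states always accompany a given state, they can absorb a change in its risk.

**Lemma 2 (compensation).**

*Fix a site in any model and a state $k$ with $0<\mu_k<1$. Suppose that for some $\eta\in(0,1)$, every repeat probability is at most $1-\eta$, and*

$$f_k\otimes(-1,1)\in\operatorname{span}\{x_j:\ w_j(h)\ge\eta\,w_k(h)\}\qquad\text{whenever }w_k(h)>0.$$

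*Then, for all sufficiently small $|\tau|$, there is an equivalent model with $\mu_k$ replaced by $\mu_k+\tau$ at that site. The assay laws, the other risks, and the set of states occurring at each site are unchanged.*

*Proof.* Write $f_k\otimes(-1,1)=\sum_ja_j(h)x_j$, using only the states in the displayed set. Put $a(h)=0$ when $w_k(h)=0$. Only finitely many sets of states occur, so we can arrange that $|a_j(h)|\le A$ for a constant $A$. The new table is $x'_k=x_k+\tau f_k\otimes(-1,1)$. Define

$$w'_k(h)=\frac{w_k(h)}{1+\tau a_k(h)},\qquad w'_j(h)=w_j(h)-\tau a_j(h)w'_k(h)\quad(j\ne k).$$

Substitution gives $T'(h)=T(h)$, and in particular $\sum_jw'_j(\varnothing)=1$. If $A|\tau|\le\frac12$, then $|w'_j-w_j|\le\kappa w_j$ at every history, where $\kappa=2A|\tau|/\eta$. For small $|\tau|$ we have $(1+\kappa)(1-\eta)\le1-\kappa$. Then

$$0\le w'_j(hv)\le(1+\kappa)(1-\eta)f_j(v)w_j(h)\le f_j(v)w'_j(h),$$

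so $w'$ is a flow with the same support as $w$. □

**Proposition 1 (no finite window suffices).**

*Let $M$ be an invariant reference model with all repeat probabilities below 1, whose tables span $\mathbb R^{2d}$. When $K\ge2d$, the spanning condition holds for almost all assay laws and risks. For every $m\ge1$, some non-invariant model in $\mathcal M_K$ gives the same law of $(V_1,\dots,V_{\min(N,m)},Y)$ at every site.*

*Proof.* Stop all testing after $m$ results. Only finitely many histories then have positive weight, and every state has positive weight at each of them. Lemma 2 applies with $\eta$ small; use it to change one risk at one site. For genericity, product tables span $\mathbb R^{2d}$, so the determinant of $2d$ such tables is a nonzero polynomial in their parameters. □

Thus, with a binary test and as few as four states, whole records can identify invariance although no fixed number of initial results does.

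**Proposition 2 (condition (3) is sharp).**

*There is an invariant model with $d=3$ and $K=7$ at which invariance is not identified, although it meets every hypothesis of Theorem 3(i) except that some inequalities in Eq. (3) are equalities.*

*Proof.* Let $u$ be uniform on three results, and let $\mathbf 1_i$ be the point mass at $i$. For small $a>0$, let $b>0$ solve $3b^2+2b^3=3a^2-2a^3$. Then $b/a\to1$ as $a\to0$. Take equally likely states with assay laws

$$f_0=u,\qquad f_i^+=u+a(\mathbf 1_i-u),\qquad f_i^-=u-b(\mathbf 1_i-u),\qquad i=1,2,3.$$

The choice of $b$ means that $(1+2a)(1-a)^2=(1-2b)(1+b)^2$. Hence all six divergences $D_{\mathrm{KL}}(u\|f_i^\pm)$ equal one number $D=O(a^2)$, while $\delta$ is of order $a$.

Give the six outer states risk $\frac23$ and repeat probability $\exp(-D)$. Give state 0 risk $\frac13$ and repeat probability $\exp(-2D)$. For small $a$ we have $\rho>1/(1+\delta)$. Condition (3) holds with equality for $k=0$ and strictly otherwise.

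If result $i$ appears $n_i$ times in a history of length $t$, then

$$\frac{w_i^+}{w_0}=\Big(\frac{1+2a}{1-a}\Big)^{n_i-t/3},\qquad \frac{w_i^-}{w_0}=\Big(\frac{1-2b}{1+b}\Big)^{n_i-t/3}.$$

For each $i$, one of these ratios is at least 1. Write the corresponding assay law as $g_i=u+a_i(\mathbf 1_i-u)$, with $a_i\in\{a,-b\}$. Then $\sum_ig_i/a_i=(\sum_i1/a_i)\,u$. The scalar is nonzero for small $a$, because it has three terms of asymptotically equal magnitude.

So these three tables span a space containing $u\otimes(\frac13,\frac23)$. Subtracting $x_0=u\otimes(\frac23,\frac13)$ gives a nonzero multiple of $u\otimes(-1,1)$. Lemma 2 now changes the risk of state 0 at one site without changing the observed law. □

**Remark 2 (care can be identified when case mix is not).** Suppose that $K>2d$ and all repeat probabilities in a reference model are below 1. At each site there is a nontrivial relation $\sum_ka_kx_k=0$, necessarily with $\sum_ka_k=0$. Adding a small multiple of $a$ to $w(\varnothing)$, and changing nothing else, preserves Eqs. (1) and (2). Case mix therefore remains unidentified even when Theorem 3(i) identifies every risk.

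## 5 A worked example

We construct two explanations of the same records at the critical rate. The numbers are illustrative.

**Step 1 (assay).** Three states have positivity rates $0.4$, $0.5$, and $0.6$. Thus $\delta=0.1$, and the critical rate is $0.8$, or five tests per patient on average.

**Step 2 (different care).** In $M$, both sites have case mix $(\frac14,\frac12,\frac14)$ and repeat every test with probability $0.8$. The outer states have risk $0.5$. The middle state has risk $0.1$ at site 0 and $0.3$ at site 1.

**Step 3 (different patients).** In $M'$, the risks are $(0.5,0.1,0.5)$ at both sites. Site 0 is unchanged, and site 1 has case mix $(\frac38,\frac14,\frac38)$. At site 1, a random third of each outer state is retested after result $v$ with probability $0.4/f_k(v)$. This is 1 after the result that is less likely for that patient, and $\frac23$ after the other. Everyone else is retested with probability $0.8$. Flows add, so this mixture defines an ordering rule in the model class.

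**Step 4 (equivalence).** The specially managed patients make up a quarter of site 1. Among them, a given record of length $t$ has probability

$$0.4^{t-1}\cdot\tfrac12\big[(0.4-0.4)+(0.6-0.4)\big]=0.1\cdot0.4^{t-1}.$$

An ordinary middle-state patient produces the same record with probability $0.5^t\cdot0.8^{t-1}\cdot0.2=0.1\cdot0.4^{t-1}$. Together these two groups have mass $\frac12$ and, given any record, risk $(0.5+0.1)/2=0.3$. They reproduce the middle state of $M$ exactly.

Table 2: Two explanations of identical records.

| Quantity | $M$ (different care) | $M'$ (different patients) |
|---|---|---|
| Case mix at site 1 | 0.25, 0.50, 0.25 | 0.375, 0.25, 0.375 |
| Middle-state risk at sites 0, 1 | 0.1, 0.3 | 0.1, 0.1 |
| Overall risk at sites 0, 1 | 0.3, 0.4 | 0.3, 0.4 |
| $P(N=1,V_1=1,Y=1\mid E=1)$ | 0.04 | 0.04 |
| Biological invariance | Fails | Holds |

**Step 5 (crossing the threshold).** Raise the repeat rate in $M$ by any amount. By Eq. (6), a three-state competitor needs one positivity rate at most $0.4$ and one at least $0.6$. Neither lies in $[\rho/2,1-\rho/2]$, so its remaining state must reproduce the middle state alone. The 20-percentage-point site effect is then identified exactly.

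## 6 Discussion

### 6.1 The Bell analogy

The comparison with Bell's theorem in [1] extends to the detection loophole. For fixed assay laws, case mixes, and risks, an equivalence at constant repeat probability $\rho$ persists at every $\rho_1<\rho$: multiply both flows by $(\rho_1/\rho)^{|h|}$. Each such configuration therefore has its own critical rate, and Theorems 2 and 3 bound it. The transition can be abrupt. A site effect close to 1 can be explained away at the threshold, although it is identified immediately above it.

### 6.2 Consequences for multisite studies

An analysis that treats retesting as ignorable is open to the objection that clinicians knew more than the chart shows. The theorems say when this objection cannot change the conclusion. If an ignorable $K$-state reference model reproduces the observed law and its repeat rate exceeds the threshold, no form of private judgment overturns its verdict on invariance without introducing additional states. In the worst case, the required mean record length is of order $1/\delta$. Reliably classifying an individual patient can require order $1/\delta^2$ tests.

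### 6.3 What remains open

The results assume stable physiology, conditionally independent test errors, no effect of testing on the outcome, and a bound on the number of states. The thresholds are worst-case values, and a particular model may be identified at a lower rate. The binary counterexample uses equal risks in its outer states, whereas the counterexample in Theorem 3 is robust to perturbation.

The exponent $\beta$ supplied by Lemma 1 can be very small, so Eq. (8) does not establish practical sample sizes. Its optimal value is open. So is the exact critical rate for each $d\ge3$; over all alphabets, we have located the worst case only between $1-\delta$ and $1/(1+\delta)$.
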